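# A Superlinear Lower Bound for Piecewise-Linear Elman Language Models Simulating Probabilistic Automata over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural language model (LM) with a linear output layer may need $N$ neurons to represent a deterministic probabilistic automaton with $N$ states, because its logits must have the right rank. We show that single-layer Elman networks can need asymptotically more. There are full-support automata with $N$ states and $O(N\log^2N)$ symbols that require

$$\Omega\left(N\sqrt{\log N/\log\log N}\right)$$

Heaviside neurons. With $O(N^2\log^2N)$ symbols, the same bound holds for the ReLU and every other fixed piecewise-linear activation. It allows arbitrary real weights, softmax or sparsemax outputs, and an error of $1/(16\sqrt N)$ in every next-symbol log-probability. To our knowledge, this is the first superlinear bound proved for full-support automata: we also show that the $\Omega(N|\Sigma|)$ bound stated by Svete and Cotterell (2023) does not hold for them. The proof uses the spread lemma to extract an approximate locally decodable code from the network.

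## 1 Introduction

A **language model** over an alphabet $\Sigma$ is a distribution over $\Sigma^*$. It can be specified by a deterministic probabilistic finite-state automaton (DPFSA), whose size is its number of states $N$, or by a recurrent neural network (RNN), whose size is its number of neurons $D$. We ask whether a constant number of neurons per state always suffices to convert the first description into the second.

Svete and Cotterell (2023) extend a construction of Minsky (1954) to show that $N|\Sigma|$ Heaviside neurons suffice, and they state that this is optimal. Their appendix gives a rank argument for $\Omega(N)$ and a sketch for the dependence on $|\Sigma|$. The product bound in fact fails for full-support automata (§4). What remains is the rank bound, also called the softmax bottleneck (Yang et al., 2018; Borenstein et al., 2024), which cannot exceed $N$.

There are good reasons to expect $O(N)$ to be the answer. Tracking the state takes $O(N)$ neurons over any alphabet (§4). A one-hot encoding of the state, which has $N$ entries, yields any desired next-symbol distributions. Simple counting also stops at about $N$: a symbol can act on the states in $N^N$ ways, and on $N$ fixed hidden states of a Heaviside network in up to $(N+1)^D$ ways.

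We prove that $O(N)$ is not the answer when the alphabet is large. The extra cost arises because one layer must both perform a transition and present its result in a form that a linear map can read. The table gives worst-case sizes for full-support automata.

| Model | Size | Source |
|---|---|---|
| Any LM with a linear output layer | $\Omega(N)$ | rank bound |
| Heaviside Elman LM | $\le N\lvert\Sigma\rvert$ | Svete and Cotterell (2023) |
| Heaviside Elman LM | $O(N\sqrt{\lvert\Sigma\rvert})$ | Proposition 4.1 |
| The same, with a hidden layer in the output | $O(N)$ | Proposition 4.2 |
| **Heaviside or ReLU Elman LM**, polynomial alphabet | $\Omega(N\sqrt{\log N/\log\log N})$ | **Corollary 5.2** |

## 2 Finite-state Language Models

Let $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$ and $[N]=\{1,\dots,N\}$. Logarithms are natural unless marked. We write $\mathbf e_j$ for the standard basis vectors of $\mathbb R^N$, and we use the Euclidean norm for vectors and the Frobenius norm for matrices.

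**Definition 2.1.** A **DPFSA** consists of states $Q=[N]$, an initial state $q_0$, a transition function $\delta\colon Q\times\Sigma\to Q$, and a distribution $p(\cdot\mid q)$ over $\overline\Sigma$ for each $q\in Q$. It has **full support** if all these probabilities are positive.

The automaton draws symbols and follows $\delta$ until it draws EOS. With full support, it stops almost surely. We write $\delta(q_0,\boldsymbol y)$ for the state reached on the string $\boldsymbol y$.

## 3 Recurrent Neural Language Models

**Definition 3.1.** An **Elman LM** of **size** $D$ has an initial hidden state in $\mathbb R^D$ and the recurrence

$$\mathbf h(\boldsymbol yy)=\sigma(\mathbf U\mathbf h(\boldsymbol y)+\mathbf v_y),$$

where $\sigma$ acts entrywise. Its next-symbol distribution $\hat p(\cdot\mid\boldsymbol y)$ is the softmax or the sparsemax of $\mathbf E\mathbf h(\boldsymbol y)$. All parameters are arbitrary real numbers.

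The vector $\mathbf v_y$ absorbs the symbol embedding and the bias. The sparsemax of $\mathbf x$ has entries $\max(x_y-\tau,0)$, with $\tau$ chosen so that they sum to one (Martins and Astudillo, 2016).

**Definition 3.2.** An activation $\sigma\colon\mathbb R\to\mathbb R$ **has $B$ breakpoints** if there are $\beta_1<\dots<\beta_B$ such that $\sigma$ is affine on each of the $B+1$ open intervals that they determine.

Continuity is not required. The Heaviside function $H(x)=\mathbb 1\{x>0\}$ and the ReLU have one breakpoint.

**Definition 3.3.** An Elman LM **$\epsilon$-matches** a full-support DPFSA if, for all $\boldsymbol y\in\Sigma^*$ and $y\in\overline\Sigma$,

$$\left|\log\hat p(y\mid\boldsymbol y)-\log p(y\mid\delta(q_0,\boldsymbol y))\right|\le\epsilon.$$

Two LMs are **weakly equivalent** if they give every string the same probability. Next-symbol probabilities are ratios of sums of string probabilities, so an Elman LM that is weakly equivalent to a full-support DPFSA $0$-matches it.

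## 4 Upper Bounds on the Space Complexity

Two short constructions show what a lower bound can say. Both are proved in Appendix A.1.

**Proposition 4.1.** *Every full-support DPFSA has a weakly equivalent Heaviside Elman LM with softmax output and size at most $4N\min(\sqrt{|\Sigma|},N)+1$. With sparsemax output, full support is not needed.*

So Minsky's construction is not optimal in either setting. The saving comes from letting one pair of neurons serve many transitions.

**Proposition 4.2.** *For every DPFSA, over any alphabet, there are a Heaviside recurrence of size $8N+1$ and a vector $\mathbf g$ such that $\mathbf g^\top\mathbf h(\boldsymbol y)=\delta(q_0,\boldsymbol y)$ for all $\boldsymbol y$.*

Here the state is available only as an integer. A further layer of $N$ units $H(\mathbf g^\top\mathbf h-j+\frac12)$ gives its one-hot encoding by taking differences. Thus $O(N)$ units suffice if the output may have a hidden layer, and a superlinear bound must use the linearity of the output.

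## 5 A Superlinear Lower Bound on the Space Complexity

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $N\ge16$ be a power of two, let $\epsilon=1/(16\sqrt N)$, and let $K\ge2$ and $B\ge1$ be integers with*

$$K\,(K\log K+\log B+\log\log N)\le c\log N.\tag{1}$$

1. *Some full-support DPFSA with $N$ states and $O(N^2\log^2N)$ symbols is not $\epsilon$-matched by any Elman LM of size at most $KN$ whose activation has $B$ breakpoints.*
2. *Some full-support DPFSA with $N$ states and $O(N\log^2N)$ symbols is not $\epsilon$-matched by any Heaviside Elman LM of size at most $KN$.*

Taking $K$ as large as (1) permits gives the following.

**Corollary 5.2.** *Let $N\to\infty$ through powers of two. If $\log B\le\sqrt{\log N\log\log N}$, the automata in Theorem 5.1 can be chosen to require $\Omega(N\sqrt{\log N/\log\log N})$ neurons. If $B=N^{o(1)}$, they can be chosen to require $\omega(N)$ neurons.*

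For the rest of this section, assume (1) and put $D=KN$. The theorem follows from three lemmas, proved in Appendices A.2–A.4.

### 5.1 From Language Models to Layers

We first choose probabilities that force the network to expose its state. Let $M=|\overline\Sigma|>N$ be a power of two. Let $\boldsymbol\chi_1,\dots,\boldsymbol\chi_N\in\{\pm1\}^M$ be distinct nonconstant rows of the Sylvester–Hadamard matrix. They are orthogonal to each other and to $\mathbf 1$. A **Hadamard automaton** is a DPFSA in which every state is reachable and

$$p(\cdot\mid j)=\tfrac1M\left(\mathbf 1+\tfrac12\boldsymbol\chi_j\right).$$

All its probabilities equal $1/(2M)$ or $3/(2M)$.

A **layer** consists of an activation $\sigma$, a matrix $\mathbf C\in\mathbb R^{N\times D}$, and a function $\mathbf u\colon Q\to\mathbb R^D$. It **realizes** a map $f\colon Q\to Q$ if there is a $\mathbf v\in\mathbb R^D$ such that

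$$\left\|\mathbf C\,\sigma(\mathbf u(q)+\mathbf v)-\mathbf e_{f(q)}\right\|\le\frac1{4\sqrt N}\qquad\text{for all }q\in Q.\tag{2}$$

**Lemma 5.3.** *If an Elman LM of size at most $D$ $\epsilon$-matches a Hadamard automaton, then a single layer with the same activation realizes $\delta(\cdot,y)$ for every $y\in\Sigma$.*

### 5.2 From Layers to Dictionaries

As its bias varies, a neuron's vector of responses to the $N$ states moves through only $O(BN)$ planes. The next definition retains just this property. Put $n=3BN$ and $\mathbf P_f=\sum_q\mathbf e_{f(q)}\mathbf e_q^\top$.

A **dictionary** consists of vectors $\mathbf c_i\in\mathbb R^N$ and subspaces $L_{i,t}\subseteq\mathbb R^N$ of dimension at most two, for $i\in[D]$ and $t\in[n]$. Write

$$V_{i,t}=\{\mathbf c_i\mathbf x^\top:\mathbf x\in L_{i,t}\}.$$

The dictionary **covers** $f$ if, for some $t_1,\dots,t_D$, the matrix $\mathbf P_f$ is within distance $1/2$ of $\sum_iV_{i,t_i}$.

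**Lemma 5.4.** *There is a list $\mathcal L$ of dictionaries with $\log|\mathcal L|=O(N^3\log^2N)$ such that, for every layer whose activation has $B$ breakpoints, one dictionary in $\mathcal L$ covers all maps that the layer realizes. For Heaviside layers, there is such a list with $\log|\mathcal L|=O(N^2\log^2N)$.*

### 5.3 Dictionaries Cover Few Many-to-one Maps

The main step concerns maps that send $Q$ into a smaller set $J$.

**Lemma 5.5.** *There is a power of two $r\le N$, depending only on $K$, with the following property. Partition $Q$ into $r$ blocks of equal size. For every dictionary, at least half of the blocks $J$ are such that the dictionary covers at most an $e^{-N/16}$ fraction of the maps $Q\to J$.*

The idea is as follows. Suppose that each transition $q\mapsto j$ were carried out by its own group of $O(K)$ neurons, whose vectors $\mathbf c_i$ have $\mathbf e_j$ in their span. A typical $j\in J$ has about $r$ preimages, so it would have about $r$ disjoint groups. These are the recovery sets of a locally decodable code, and the argument of Katz and Trevisan (2000) applies. Once $r$ is a large enough power of $K^K$, a random set of far fewer than $N$ neurons contains a whole group for most $j$. This is impossible for reasons of dimension.

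A general network need not have such groups, since every neuron may contribute to every transition. We recover them by revealing a random covered map one value at a time, together with those indices $t_i$ that become predictable. On average, $O(K)$ indices become predictable per value. The spread lemma then shows that the unpredictable neurons can be ignored modulo one low-dimensional space of matrices, which is enough for the sampling argument.

*Proof of Theorem 5.1.* Take the appropriate list $\mathcal L$ from Lemma 5.4. Let $k$ be the least power of two greater than $\max(N,32\log|\mathcal L|/N)$. For each block $J$ of Lemma 5.5, draw $k/r$ maps $Q\to J$ independently and uniformly. A fixed dictionary covers all $k$ maps with probability at most $e^{-kN/32}<1/|\mathcal L|$. We can therefore fix $k$ maps such that no dictionary in $\mathcal L$ covers all of them. By Lemma 5.4, no layer of the relevant kind realizes all of them.

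Use one symbol for each map, and $k-1$ further symbols that shift $Q$ cyclically. Every state is reachable and $|\overline\Sigma|=2k>N$, so we can give this automaton the Hadamard probabilities. By Lemma 5.3, no network of the stated kind $\epsilon$-matches it. Finally, $k=O(N^2\log^2N)$ in the first case and $k=O(N\log^2N)$ in the second. ∎

## 6 Discussion

**Architectures.** A second-order RNN, whose recurrence matrix depends on the symbol, maintains the one-hot state with $N$ neurons by applying $\mathbf P_{\delta(\cdot,y)}$. Theorem 5.1 therefore separates piecewise-linear Elman LMs from second-order ones by an unbounded factor in width. By Proposition 4.2, it also separates them from Elman networks with a hidden layer in the output.

**Activations.** Some restriction on $\sigma$ is necessary. From a one-hot state, we can give each triple of neuron $j$, state $q$ and symbol $y$ its own preactivation. Let $\sigma$ be one at the triples with $\delta(q,y)=j$ and zero elsewhere. This uses $N$ neurons and $N|\Sigma|$ breakpoints. So polynomially many breakpoints allow linear size on our automata, whereas $N^{o(1)}$ breakpoints do not.

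**Further improvements.** Codes also yield networks, so a much stronger lower bound would be a lower bound for codes. The following is proved in Appendix A.1.

**Proposition 6.1.** *Let $\mathbf c_1,\dots,\mathbf c_\ell\in\mathbb R^N$. Suppose that each $j$ has $m$ pairwise disjoint sets $S$ of size at most $w$ with $\mathbf e_j=\sum_{i\in S}\pm\mathbf c_i$. Then every full-support $N$-state DPFSA has a weakly equivalent Heaviside Elman LM of size at most $4\ell\lceil wN/m\rceil+1$.*

With $\ell=O(N)$ and $m=\Omega(N/w)$, these vectors form a constant-rate, $w$-query locally decodable code over $\mathbb R$ with decoding coefficients $\pm1$. The network then has size $O(w^2N)$. Raising our bound to $N(\log N)^{2+\gamma}$ would thus force $w=\Omega((\log N)^{1+\gamma/2})$. The Katz–Trevisan argument gives order $\log N/\log\log N$, and we know of no superlogarithmic bound for these codes.

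## 7 Related Work

The question and the model come from Svete and Cotterell (2023). Borenstein et al. (2024) refine the rank bound and observe that it does not guarantee that a network of that size can implement the transitions. Theorem 5.1 shows that the shortfall can be an unbounded factor even at full rank. Svete et al. (2024) simulate nondeterministic automata with ReLU networks and nonlinear outputs, but prove no new lower bound on size.

Alon et al. (1991), Horne and Hush (1993) and Indyk (1995) study threshold networks for unweighted automata. Their lower bounds are at most linear in the number of states. Williams (2018) studies sums of threshold and ReLU gates on Boolean inputs. In our problem, the network chooses its own encodings of both states and symbols.

Our tools are borrowed. The spread lemma is due to Alweiss et al. (2021) and Frankston et al. (2021). Our revealing procedure is a version of the density-restoring partition of Göös et al. (2017), and it is related to the spread approximations of Kupavskii and Zakharov (2022). Goldberg et al. (2025) combine spreadness with sampling to bound relaxed locally decodable codes. There a local decoder is given, whereas here locality has to be derived. Proposition 4.2 uses the idea of write-once memory codes (Rivest and Shamir, 1982), and Proposition 6.1 uses the passage from smooth codes to batch codes (Ishai et al., 2004).

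## 8 Conclusion

Over alphabets of polynomial size, Heaviside and ReLU Elman LMs with linear outputs need $\Omega(N\sqrt{\log N/\log\log N})$ neurons for some $N$-state DPFSAs. For full-support automata, Minsky's construction can therefore be improved, but not to a constant number of neurons per state.

## Limitations

We do not determine the exact worst-case size. The hard automata are random and have more symbols than states, so the theorem says nothing about fixed alphabets and does not exclude an $O(N+|\Sigma|)$ upper bound. It does not cover smooth activations, gated or multilayer networks, or an error that is independent of $N$. The constant $c$ is small. Proposition 4.1 does not address zero probabilities produced by infinite softmax weights, which Svete and Cotterell (2023) also allow.

## A Proofs

### A.1 The Constructions

**Fact A.1.** *Suppose that there are vectors $\mathbf c_i$ and integer-valued functions $a_i,b_i$ such that, for all $q$ and $y$,*

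$$\mathbf e_{\delta(q,y)}=\sum_{i=1}^{\ell}\mathbf c_i\,\mathbb 1\{a_i(q)=b_i(y)\}.$$

*Then the DPFSA has a weakly equivalent Heaviside Elman LM of size $2\ell+1$ with sparsemax output. If it has full support, the output can be a softmax.*

*Proof.* We maintain $\mathbf C\mathbf h=\mathbf e_q$, where $q$ is the current state. Under this invariant, each $a_i(q)$ is linear in $\mathbf h$. For term $i$, use the neurons $H(a_i(q)-b_i(y)+\frac12)$ and $H(a_i(q)-b_i(y)-\frac12)$, with columns $\mathbf c_i$ and $-\mathbf c_i$ in $\mathbf C$. Their difference is the equality test, so the invariant is preserved. One more neuron, with column $\mathbf e_{q_0}$, is the only one active initially and is inactive afterwards. Set $\mathbf E=\mathbf G\mathbf C$, where column $q$ of $\mathbf G$ is $p(\cdot\mid q)$ for the sparsemax and its logarithm for the softmax. ∎

*Proof of Proposition 4.1.* Number the symbols from $1$, so that the value $0$ matches no symbol or state. Let $m_j$ transitions enter $j$.

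A term $\mathbf e_j\mathbb 1\{a(q)=y\}$ can account for one transition into $j$ from each state. Hence $\lfloor\sqrt{m_j}\rfloor$ such terms handle all states with at most $\sqrt{m_j}$ transitions into $j$. At most $\sqrt{m_j}$ states remain, and each is handled by one term $\mathbf e_j\mathbb 1\{q=b(y)\}$.

Since $\sum_jm_j=N|\Sigma|$, Cauchy–Schwarz gives $\ell\le2\sum_j\sqrt{m_j}\le2N\sqrt{|\Sigma|}$. Using only terms of the second kind gives $\ell\le N^2$. Apply Fact A.1. ∎

*Proof of Proposition 4.2.* Index the neurons by the integers $a\in[-4N,4N]$, put $g_a=a$, and start with only neuron $q_0$ active. Fix $y$ and let $d_q=\delta(q,y)-\delta(q-1,y)$, with $\delta(0,y)=0$. Then $|d_q|\le N$.

For $q=1,\dots,N$, choose two distinct unused neurons $a,a'$ with $a+a'=d_q$. This is possible because at most $4(N-1)+1$ of the $6N+1$ values $a\in[-3N,3N]$ are ruled out. Set $\tau_a(y)=\tau_{a'}(y)=q$, and give the remaining neurons the threshold $N+1$.

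Let neuron $a$ compute $H(\mathbf g^\top\mathbf h-\tau_a(y)+\frac12)$. From state $q$, the new value of $\mathbf g^\top\mathbf h$ is $d_1+\dots+d_q=\delta(q,y)$. ∎

*Proof of Proposition 6.1.* Split $Q$ into at most $\lceil wN/m\rceil$ groups of at most $\lceil m/w\rceil$ states. For each group and each symbol $y$, greedily choose pairwise disjoint sets representing $\mathbf e_{\delta(q,y)}$ for the states $q$ of the group. At each step, fewer than $m$ indices have been used, so one of the $m$ disjoint candidates is available.

For each group, index $i$ and sign, take the term $\pm\mathbf c_i\mathbb 1\{q=b(y)\}$. Here $b(y)$ is the state of the group that uses $i$ with that sign under $y$, or $0$ if there is none. Apply Fact A.1. ∎

### A.2 Proof of Lemma 5.3

Pad the network to size $D$ with neurons whose outgoing weights are zero. Let $\mathbf X$ have rows $\boldsymbol\chi_j$. Then $\mathbf X\mathbf 1=0$, $\mathbf X\boldsymbol\chi_j=M\mathbf e_j$, and $\|\mathbf X\boldsymbol\xi\|\le M\|\boldsymbol\xi\|_\infty$ for every $\boldsymbol\xi$. Let $\mathbf h$ be the hidden state after any string that leads to $j$.

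For the softmax, $\mathbf E\mathbf h=\frac{\log3}2\boldsymbol\chi_j+\tau\mathbf 1+\boldsymbol\xi$ for some $\tau$ and some $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_\infty\le\epsilon$. Taking $\mathbf C=\frac2{M\log3}\mathbf X\mathbf E$ gives $\|\mathbf C\mathbf h-\mathbf e_j\|\le2\epsilon$.

For the sparsemax, all output probabilities are positive. Hence $\mathbf E\mathbf h=p(\cdot\mid j)+\tau\mathbf 1+\boldsymbol\xi$ with $\|\boldsymbol\xi\|_\infty\le\frac3{2M}(e^\epsilon-1)$. Taking $\mathbf C=2\mathbf X\mathbf E$ gives $\|\mathbf C\mathbf h-\mathbf e_j\|\le3(e^\epsilon-1)\le4\epsilon$.

For each $q$, fix a string $\boldsymbol y_q$ that leads to $q$, and put $\mathbf u(q)=\mathbf U\mathbf h(\boldsymbol y_q)$. The string $\boldsymbol y_qy$ leads to $\delta(q,y)$ and has hidden state $\sigma(\mathbf u(q)+\mathbf v_y)$. Since $4\epsilon=1/(4\sqrt N)$, this proves (2). ∎

### A.3 Proof of Lemma 5.4

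We may take $c\le1$, so that (1) gives $B\le N$ and $K^2=O(\log N)$. If $\mathbf c_i$ are the columns of $\mathbf C$, then (2) implies

$$\Big\|\sum_i\mathbf c_i\mathbf x_i^\top-\mathbf P_f\Big\|\le\frac14,\qquad\text{where }\mathbf x_i=\big(\sigma(u_i(q)+v_i)\big)_{q\in Q}.\tag{3}$$

**General activations.** The breakpoints and the open intervals that they determine form $2B+1$ pieces. On each piece, $\sigma$ is given by a slope and an intercept.

For neuron $i$, the $BN$ numbers $\beta_b-u_i(q)$ divide the real line into at most $2BN+1\le n$ cells, each a point or an open interval. While $v_i$ stays in cell $t$, every $u_i(q)+v_i$ stays in one piece. Thus $\mathbf x_i=\mathbf a_{i,t}+v_i\mathbf b_{i,t}$ for fixed vectors $\mathbf a_{i,t}$ and $\mathbf b_{i,t}$. Let $L_{i,t}$ be their span, taking both to be zero for unused $t$. By (3), this dictionary covers every map that the layer realizes.

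We now count the different sets of maps covered by such dictionaries, and keep one dictionary for each set. Fix, for every $i$, the order of the numbers $\beta_b-u_i(q)$, including ties. There are at most $(BN)^{BND}$ possibilities. The entries of $\mathbf c_i\mathbf a_{i,t}^\top$ and $\mathbf c_i\mathbf b_{i,t}^\top$ are now fixed polynomials of degree at most three in $\nu=2ND+4B+2$ variables. These variables are the entries of $\mathbf C$ and $\mathbf u$, the slopes, and the intercepts.

Write $\Gamma$ for the Gram determinant, with $\Gamma(\varnothing)=1$. A map $f$ is covered exactly when, for some $t_1,\dots,t_D$ and some subset $G$ of the corresponding $2D$ matrices,

$$\Gamma(G)>0\qquad\text{and}\qquad\Gamma(G)-4\,\Gamma(G,\mathbf P_f)\ge0.$$

The covered set is therefore determined by the signs of $m=2N^Nn^D4^D$ polynomials of degree at most $d=12D$.

By Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995), $m\ge\nu$ real polynomials of degree at most $d$ in $\nu$ variables have at most $(O(dm/\nu))^\nu$ sign patterns in $\{-,0,+\}^m$. Hence

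$$\log|\mathcal L|=O(BND\log N+\nu D\log N)=O(K^2N^3\log N)=O(N^3\log^2N).$$

**The Heaviside activation.** Order $Q$ by $u_i$, breaking ties arbitrarily. Then $\mathbf x_i$ is the indicator vector of one of the $N+1$ final segments. Let each $L_{i,t}$ be the span of one of these vectors, or zero for unused $t$. There are at most $(N!)^D$ choices of orderings.

It remains to discretize $\mathbf C$. Every hidden vector in (2) belongs to

$$\mathcal H=\{\mathbf h\in\{0,1\}^D:\|\mathbf C\mathbf h\|_\infty\le2\}.$$

Choose from $\mathcal H$ a basis of its span with maximum volume. By Cramer's rule, every member of $\mathcal H$ has coordinates in $[-1,1]$ in this basis. Define $\widetilde{\mathbf C}$ on each basis vector $\mathbf h$ by rounding the entries of $\mathbf C\mathbf h$ to the nearest multiples of $1/(4DN)$, and let it vanish on $\mathcal H^\perp$.

For $\mathbf h\in\mathcal H$, we have $\|(\widetilde{\mathbf C}-\mathbf C)\mathbf h\|_\infty\le1/(4N)$. So (3) holds for the columns of $\widetilde{\mathbf C}$ with $1/2$ in place of $1/4$. There are at most $(D+1)2^{D^2}(16DN+1)^{DN}$ possible matrices $\widetilde{\mathbf C}$. Thus

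$$\log|\mathcal L|=O(D^2+DN\log N)=O(N^2\log^2N).\qquad∎$$

### A.4 Proof of Lemma 5.5

A random set $\mathcal X$ is **$\kappa$-spread** if $\Pr[T\subseteq\mathcal X]\le\kappa^{-|T|}$ for every set $T$. A **$\lambda$-random subset** includes each element independently with probability $\lambda$. We use the spread lemma in the form stated by Mossel et al. (2022, Theorem 1.2).

**Spread lemma.** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $\mathcal X$ be a $\kappa$-spread random subset of a finite set, always of size at most $\ell$, where $\ell\ge2$ and $\kappa>1$. If $C_0\log(\ell)/\kappa\le\lambda\le1$, then with probability at least $0.9$ a $\lambda$-random subset contains a set in the support of $\mathcal X$.*

**Parameters.** Put

$$\rho=\frac1{1024K},\qquad s=8K,\qquad\theta=\rho^s.$$

Let $r$ be the least power of two with $r\ge256/\theta$, and put

$$\lambda=\frac1{2048KBr^2},\qquad\kappa=\frac{C_0\log_2(r)\log(N+D)}\lambda.$$

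Then $\log r=O(K\log K)$ and $\log\kappa=O(K\log K+\log B+\log\log N)$. For small enough $c$, condition (1) gives

$$\log(er)+(K+1)\log(e\kappa)\le\tfrac1{16}\log N.\tag{4}$$

In particular, $r\le N$.

A $\lambda$-random subset can be coupled to contain $\log_2r$ independent $(\lambda/\log_2r)$-random subsets. Applying the spread lemma to each gives:

> $(*)$ If $\mathcal X$ is $\kappa$-spread and has size at most $N+D$, then a $\lambda$-random subset contains a set in its support, except with probability at most $1/r$.

**Step 1: Choosing the blocks.** Fix a dictionary. Let $R$ be a $\rho$-random subset of $[D]$, and let $W=\operatorname{span}\{\mathbf c_i:i\in R\}$. Write $\Pi$ for orthogonal projection. Call $j\in Q$ **lost** if $\|\Pi_W\mathbf e_j\|^2\ge1/4$. Since

$$\sum_j\|\Pi_W\mathbf e_j\|^2=\dim W\le|R|,$$

the expected number of lost states is at most $4\rho D=N/256$.

Call $j$ **unsafe** if it is lost with probability greater than $1/2$, and **safe** otherwise. At most $N/128$ states are unsafe. So at least half of the blocks $J$ contain at most $|J|/64$ unsafe states.

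Fix such a block, and let $\mathcal F$ be the set of covered maps $Q\to J$. Suppose, for a contradiction, that $|\mathcal F|>e^{-N/16}|J|^N$. Draw $f$ uniformly from $\mathcal F$, independently of $R$.

Call $(q,j)\in Q\times J$ **excluded** if $j$ is unsafe or if $\Pr[f(q)=j]>64/|J|$. There are at most $N|J|/32$ excluded pairs. Let $Y$ count the states $q$ for which $(q,f(q))$ is excluded, and let $\eta_q$ be the fraction of $j\in J$ for which $(q,j)$ is excluded. Jensen's inequality and comparison with a uniform map $Q\to J$ give

$$e^{\mathbb EY}\le\mathbb Ee^Y\le e^{N/16}\prod_q\big(1+(e-1)\eta_q\big)\le e^{N/16+2N/32}.$$

Hence $\mathbb EY\le N/8$.

**Step 2: Revealing the map.** For each map in $\mathcal F$, fix indices $t_1,\dots,t_D$ witnessing that it is covered. The **word** of $f$ has one **position** for each state $q$, holding $f(q)$, and one for each neuron $i$, holding $t_i$. A **letter** is a position together with a possible value.

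We ask questions about the word of $f$. The **candidates** are the maps in $\mathcal F$ consistent with the answers so far. Given the history, $f$ is uniform on the candidates. Every position starts out **free** and may later become **fixed**. All candidates agree on the fixed positions.

A **repair** repeats the following for as long as possible. Find a nonempty set $T$ of free positions and an assignment to $T$ whose conditional probability exceeds $\kappa^{-|T|}$, taking the first in some fixed order. Ask whether the word has this assignment. If it does, fix $T$.

A repair terminates, because a negative answer removes a candidate and a positive answer fixes a position. When it ends, the set of letters at the free positions is conditionally $\kappa$-spread.

Begin with a repair. Then, while some state is free, perform a **round**:

1. Choose a free state $q$ uniformly at random.
2. Ask for $j=f(q)$ and fix $q$. Call $(q,j)$ the **pair** of the round.
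3. Perform a repair.

Let $m\le N$ be the number of rounds. We claim that $\mathbb E[N-m]\le N/16$.

At each question, the expected decrease in the logarithm of the number of candidates equals the entropy of the answer. For a question asking for $f(q)$, this is at most $\log N$. For a repair question answered positively with probability $\pi>\kappa^{-|T|}$, it is at most

$$\pi\log(e/\pi)\le\pi|T|\log(e\kappa).$$

Here $\pi|T|$ is the expected number of positions that the question fixes. Each position is fixed at most once, and one candidate remains at the end. Summing over the questions gives

$$N\log N-N\log(er)\le\log|\mathcal F|\le\mathbb E[m]\log N+(N+D)\log(e\kappa).$$

The claim follows from (4).

Call a round **clean** if all of the following hold:

- At least $N/2$ states are free when it starts.
- Its repair fixes no state.
- Its repair fixes at most $s$ neurons.
- Its pair is not excluded.

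These conditions fail for at most $N/2$, $N-m$, $D/s=N/8$, and $Y$ rounds, respectively. Therefore

$$\mathbb E[\text{number of clean rounds}]\ge\frac{15N}{16}-\frac N2-\frac N{16}-\frac N8-\frac N8=\frac N8.\tag{5}$$

The whole procedure, including which rounds are clean, is independent of $R$.

Call a clean round **captured** if every neuron fixed by its repair belongs to $R$. Let $X$ count the captured rounds whose target $j$ is not lost. We will show that $\mathbb EX\ge7N/r$ and that $\mathbb EX\le3N/r$.

**Step 3: The lower bound on $\mathbb EX$.** Condition on the run of the procedure. For a safe $j\in J$, let $n_j$ be the number of clean rounds with target $j$, and let $X_j$ be the number of these that are captured.

Different repairs fix disjoint sets of neurons. So $X_j$ is a sum of independent indicators, with mean $\mu_j\ge\theta n_j$ and variance at most $\mu_j$. Since $j$ is safe,

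$$\mathbb E\big[X_j\mathbb 1\{j\text{ is not lost}\}\big]\ge\frac{\mu_j}2-\mathbb E|X_j-\mu_j|\ge\frac{\mu_j}2-\sqrt{\mu_j}\ge\frac{\mu_j}4-1.$$

Every clean round has a safe target. Summing over $j$, averaging over the run, and using (5) gives

$$\mathbb EX\ge\frac{\theta N}{32}-\frac Nr\ge\frac{7N}r.\tag{6}$$

**Step 4: The upper bound on $\mathbb EX$.** Associate a subspace of $\mathbb R^{N\times N}$ with each letter. A state letter $(q,j)$ gets the span of $\mathbf e_j\mathbf e_q^\top$, and a neuron letter $(i,t)$ gets $V_{i,t}$. The definition of covering implies:

> $(**)$ If $(q,j)$ is a state letter of the word of some map in $\mathcal F$, then $\mathbf e_j\mathbf e_q^\top$ is within $1/2$ of the sum of the subspaces of the word's other letters.

Let $\mathcal S$ be a $\lambda$-random set of letters, independent of $R$ and of the run. Let $Z$ be the sum of the subspaces of its letters. Then

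$$\mathbb E\dim Z\le\lambda(N^2+2Dn)\le7\lambda KBN^2.$$

Let $A$ be the space of matrices whose columns lie in $W$. It contains $V_{i,t}$ whenever $i\in R$. For a given round, let $F$ be the sum of the subspaces of the letters fixed before that round. Then $\dim F\le N+2D\le3KN$.

Let $Z'$ be the orthogonal complement of $A$ in $A+Z$, and let $F'$ be the orthogonal complement of $A+Z$ in $A+Z+F$. We claim that every round counted by $X$, with pair $(q,j)$, satisfies at least one of the following:

- **(a)** At the end of the round, no candidate has all its free letters in $\mathcal S$.
- **(b)** $\|\Pi_{Z'}(\mathbf e_j\mathbf e_q^\top)\|^2\ge1/4$.
- **(c)** $\|\Pi_{F'}(\mathbf e_j\mathbf e_q^\top)\|^2\ge1/4$.

Suppose that (a) fails, and take a candidate whose free letters lie in $\mathcal S$. The round is captured, so each letter of this candidate other than $(q,j)$ was fixed before the round, belongs to a neuron in $R$, or lies in $\mathcal S$. By $(**)$, the matrix $\mathbf e_j\mathbf e_q^\top$, which has norm one, is within $1/2$ of $A\oplus Z'\oplus F'$. Its squared projections on these three orthogonal spaces therefore sum to at least $3/4$. The first equals $\|\Pi_W\mathbf e_j\|^2$, which is less than $1/4$ because $j$ is not lost. So (b) or (c) holds.

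We now bound the expected number of clean rounds of each kind. The matrices $\mathbf e_j\mathbf e_q^\top$ are orthonormal, so at most $4d$ of them have squared projection at least $1/4$ on a given $d$-dimensional space.

**(a)** At the end of a round, the free letters are conditionally $\kappa$-spread, and $\mathcal S$ is independent of the history. By $(*)$, the expected number of these rounds is at most $N/r$.

**(b)** Condition on $R$ and $\mathcal S$. This determines a set of at most $4\dim Z$ pairs satisfying (b), and it does not change the distribution of $f$. A pair $(q,j)$ occurs in at most one round, and only if $f(q)=j$. If the pair is not excluded, this has probability at most $64r/N$. The expected number of clean rounds satisfying (b) is thus at most

$$\frac{64r}N\cdot4\cdot7\lambda KBN^2=1792\,\lambda KBrN\le\frac Nr.$$

**(c)** Condition on $R$, on $\mathcal S$, and on the history before a round that starts with at least $N/2$ free states. This determines a set of at most $12KN$ pairs satisfying (c). A repair has just ended, so $\Pr[f(q)=j]\le1/\kappa$ conditionally for every free $q$ and every $j$. Any given pair is therefore the pair of the round with probability at most $2/(N\kappa)$. So (c) has conditional probability at most $24K/\kappa\le1/r$. There are at most $N$ rounds, which contribute at most $N/r$ in expectation.

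Adding the three bounds gives $\mathbb EX\le3N/r$, contradicting (6). Hence $|\mathcal F|\le e^{-N/16}|J|^N$ for every block chosen in Step 1. ∎
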